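# Minimax response prediction for network time series with multidimensional latent structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acharyya, Sanna Passino, Trosset and Priebe studied response prediction for time series of networks whose spectral embeddings reproduce, in two-to-infinity norm, the distances between scalar pre-images. They asked how fast the prediction converges and how many unlabeled series are needed. We determine the best possible rate when the pre-images lie in $\mathbb R^c$ with $c\ge2$. We assume $N\le n^{1-\gamma}$ series of $M\le n$ graphs on $n$ nodes, for a fixed $\gamma>0$, and a fixed number of labels. The probability matrix is dense, well conditioned and of fixed rank $d$, and the pre-images have a density bounded above and below on a ball. For $c\ge5$, the minimax distance to the oracle prediction has order $\sqrt{\log n/(nM)}$. Their algorithm, run in dimension $c$, is then optimal, and unlabeled series cannot improve the rate. For $c\le4$, the rate changes near $N=(nM)^{(c-1)/4}\log n$. Beyond that point it is $(nM)^{-1/2}$ if $c\le d$, and $(\log n/(nMN))^{2/(c+3)}$ if $c>d$. The bounds match up to constants, including throughout the transition.

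## 1 Introduction

Many experiments record a sequence of networks for each subject, together with a response for a few subjects. Spectral methods place such networks in a common space. Unfolded adjacency spectral embedding (Jones and Rubin-Delanchy, 2020) does this for one multilayer graph, and its doubly unfolded version, DUASE (Baum et al., 2024), does it for a collection of them.

When the embeddings have low-dimensional structure, their coordinates in that structure can serve as regressors. This was developed for nodes by Acharyya et al. (2023) and for graphs by Acharyya et al. (2024). Acharyya et al. (2025) treat time series of graphs by combining DUASE with raw stress embedding (Trosset and Priebe, 2024). They define the latter in any dimension $c$, restrict attention to $c=1$, and obtain consistency. They leave open the rate of convergence and the number of auxiliary, unlabeled series required for a given accuracy.

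In this paper we ask how far that approach can be improved, and we find the minimax rate for every $c\ge2$ under the assumptions of Section 3. The difficulty is peculiar to the two-to-infinity norm. Each distance is attained at some node, which we call a *witness*, and a witness can be hidden among nodes that nearly attain the distance. Auxiliary series help to find it when their pre-images are nearly collinear with the pair. Our lower bound shows that nothing else helps, and that in dimension five or more there are too few such series.

We know of no published lower bound for this model. Vishwanath and Arias-Castro (2025) give minimax rates for multidimensional scaling with independent errors in the dissimilarities, where no witness has to be found. Closer to our problem is the estimation of an extreme mean (Carpentier et al., 2021). We borrow Chebyshev moment matching from that work, from Lepski et al. (1999) and from Wu and Yang (2019). The new ingredients are a construction that hides witnesses while keeping all $\binom N2$ distances exactly Euclidean, and a predictor that matches the resulting bound.

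Section 2 fixes notation. Section 3 gives the model and the algorithms, Section 4 states the results, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Definitions, notations and terminologies

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\sigma_j$ is the $j$-th largest singular value. Throughout,
$$p=nN,\qquad q=nM,\qquad \nu=(nM)^{-1/2},\qquad L=\log n .$$

### 2.1 Multilayer graphs and DUASE

There are $N$ series, each consisting of $M$ directed graphs on the nodes $[n]$. The grand adjacency matrix $\mathcal A\in\{0,1\}^{p\times q}$ has rows $(k,i)$ and columns $(l,j)$. Its entry records the edge $i\to j$ in graph $l$ of series $k$. Given a matrix $\mathcal P\in[0,1]^{p\times q}$, the entries with $i\ne j$ are independent Bernoulli variables whose means are the entries of $\mathcal P$. The entries with $i=j$ are zero.

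Suppose that $\mathcal P$ has rank $d$, with singular value decomposition $\mathcal P/\sqrt{pq}=USV^T$. Writing rows as column vectors, put
$$\zeta_{k,i}=\nu V^T\mathcal P_{(k,i),*},\qquad x_{k,i}=S^{-1/2}\zeta_{k,i}.$$
Then $\|\zeta_{k,i}\|\le1$ and $S^2=p^{-1}\sum_{k,i}\zeta_{k,i}\zeta_{k,i}^T$. The population DUASE of series $k$ is the matrix with rows $(M/N)^{1/4}x_{k,i}$. The same formulas, applied to $\mathcal A$ and its leading $d$ singular values and vectors, define the sample rows $\hat x_{k,i}$.

### 2.2 Raw stress embedding

For a symmetric dissimilarity matrix $\Delta$ with zero diagonal, $\mathrm{RSEmb}(\Delta;c)$ is any global minimizer of $\sum_{k,j}(\|z_k-z_j\|-\Delta_{kj})^2$ over points $z_k\in\mathbb R^c$.

### 2.3 Corridors and frames

**Definition 1.** Let $(z_k)$ be points of $\mathbb R^c$. An *$(m,h,\omega)$-corridor* for a pair $(k,j)$ consists of four sets $\mathcal I_1,\dots,\mathcal I_4$ of $m$ indices each, such that:

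- their points lie within distance $h$ of the line through $z_k$ and $z_j$;
- the projections on this line of $\mathcal I_1,\mathcal I_2,\{k\},\{j\},\mathcal I_3,\mathcal I_4$ occur in that order, with gaps of at least $\omega$ between consecutive sets.

Given $r$, an *$(m,h,\omega)$-frame* consists of landmarks $j_0,\dots,j_c$ whose points span a simplex of volume at least $\omega$, and such a corridor for each $(k,j_v)$ with $k\in[r]$ and $0\le v\le c$.

## 3 Model and Methodology

Series $k$ has an unobserved pre-image $t_k\in\mathbb R^c$. For a fixed $s\ge c+1$, we observe
$$y_k=\alpha+\beta^Tt_k+\epsilon_k,\qquad k\in[s].$$
The errors are i.i.d. $N(0,\sigma_\epsilon^2)$ with $\sigma_\epsilon>0$, independently of the pre-images and networks. The target is series $r=s+1$, and later series are auxiliary. The *oracle prediction* $\hat y_r$ is the least squares prediction, with intercept, based on the true pre-images.

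The algorithm PredTSGResp of Acharyya et al. (2025), run in dimension $c$, computes
$$\hat\Delta_{kj}=\max_i\|\hat x_{k,i}-\hat x_{j,i}\|$$
and uses $\mathrm{RSEmb}(\hat\Delta;c)$ in place of the pre-images. We denote its prediction by $\tilde y_r$.

For $c\ge2$, define $N_*=(nM)^{(c-1)/4}\log n$ and
$$\psi=\begin{cases}\nu\sqrt{\log(eN_*/N)},&N\le N_*,\\[2pt] (\nu^2L/N)^{2/(c+3)},&N\ge N_*,\end{cases}\qquad\quad \Psi=\begin{cases}\psi,&c>d,\\ \max\{\psi,\nu\},&c\le d.\end{cases}$$
Put $m_0=\nu^2L/\psi^2$ and $h=\sqrt\psi$.

Our predictor uses three copies of the embedding. The first locates corridors, the second selects nodes, and the third measures distances.

**Algorithm 1: SplitDUASE**

1. Choose a uniformly random set $\mathcal K_0$ of $N_0=\lfloor N/2\rfloor$ auxiliary series, and let $\mathcal K=[N]\setminus\mathcal K_0$. Divide the submatrix of $\mathcal A$ belonging to $\mathcal K_0$ by $\sqrt{nN_0q}$. Let $\hat S,\hat V$ hold its leading $d$ singular values and right singular vectors.
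2. Give each column an independent uniform colour $\iota\in\{1,2,3\}$.
3. For a node $i$ and a colour $\iota$, let $\mathcal C$ be the set of columns $(l,j)$ of that colour with $j\ne i$. For $k\in\mathcal K$, compute
$$\hat\zeta^{(\iota)}_{k,i}=\nu(\hat V_{\mathcal C}^T\hat V_{\mathcal C})^{-1}\hat V_{\mathcal C}^T\mathcal A_{(k,i),\mathcal C},$$
where $\hat V_{\mathcal C}$ consists of the rows of $\hat V$ indexed by $\mathcal C$.
4. Return $\hat x^{(\iota)}_{k,i}=\hat G^{-1/4}\hat\zeta^{(\iota)}_{k,i}$, where
$$\hat G=p^{-1}\Big(nN_0\hat S^2+\sum_{k\in\mathcal K,\,i}\hat\zeta^{(1)}_{k,i}\hat\zeta^{(1)T}_{k,i}\Big).$$

**Algorithm 2: PredCorridor$(b,\omega)$**

1. If $bm_0<1$, return $\tilde y_r$. Otherwise set $m=\lceil bm_0\rceil$. Set $m'=\lceil m/(2d)\rceil$ if $c>d$, and $m'=1$ if $c\le d$.
2. Run Algorithm 1. Apply $\mathrm{RSEmb}(\cdot\,;c)$ to the dissimilarities $\max_i\|\hat x^{(1)}_{k,i}-\hat x^{(1)}_{j,i}\|$, and rescale the result to diameter 2.
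3. Find an $(m,2h,\omega/2)$-frame for these points.
4. For each pair $(k,j)$ of the frame, match $\mathcal I_2$ with $\mathcal I_3$. Score node $i$ by the average of $\|\hat x^{(2)}_{k_2,i}-\hat x^{(2)}_{k_3,i}\|^2$ over the $m$ matched pairs $(k_2,k_3)$. Let $\check D_{kj}$ be the average of $\|\hat x^{(3)}_{k,i}-\hat x^{(3)}_{j,i}\|^2$ over the $m'$ nodes with the highest scores.
5. Return the least squares prediction based on the regressors $\check z_k=(\check D_{kj_v}-\check D_{kj_0})_{v=1}^c$, $k\in[r]$.

If a step cannot be carried out, the algorithm returns zero. Step 5 is a form of classical lateration (Gower, 1968).

Fix $\gamma\in(0,1)$ and $0<\kappa\le1/(12d)$. We make three assumptions.

**Assumption 1.** The matrix $\mathcal P$ has rank $d$ and $\sigma_d(\mathcal P)\ge\kappa n\sqrt{NM}$. For some $\lambda\ge\kappa$,
$$\max_{i\in[n]}\|x_{k,i}-x_{j,i}\|=\lambda\|t_k-t_j\|\qquad\text{for all }k,j\in[N].\tag{1}$$

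**Assumption 2.** $1\le M\le n$ and $r\le N\le n^{1-\gamma}$.

**Assumption 3.** The $t_k$ are i.i.d. from a fixed law on the unit ball of $\mathbb R^c$, whose density is bounded above and away from zero on that ball.

Equation (1) is the isometry of Acharyya et al. (2025), with a scale factor that does not affect predictions. The singular value bound, the density condition and the polynomial gap between $N$ and $n$ are additions to their hypotheses.

A *model* is a conditional law of $\mathcal P$ given $t=(t_1,\dots,t_N)$ under which Assumption 1 holds almost surely. Fix $\varepsilon\in(0,1/4]$. The *minimax error* is
$$\mathcal R=\inf\big\{u:\ \text{some predictor }\check y\text{ has }\mathbb P(|\check y-\hat y_r|>u)\le\varepsilon\text{ in every model}\big\}.$$
Predictors may use $\mathcal A$, the observed responses and independent randomization.

All statements are for sufficiently large $n$. Positive constants $a$ and $C$ may change between occurrences and may depend on all the fixed quantities above. They do not depend on $n$, $M$, $N$ or the model, and $O_P$ bounds are uniform in the same sense.

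## 4 Theoretical results

We begin with a rate for the existing algorithm. It rests on two perturbation bounds.

**Proposition 1.** *Under Assumptions 1 and 2, there is an orthogonal matrix $O$ such that $\max_{k,i}\|\hat x_{k,i}-O^Tx_{k,i}\|=O_P(\nu\sqrt L)$.*

**Proposition 2.** *Let $t_1,\dots,t_N$ lie in the unit ball, with empirical covariance at least $\chi I$, $\chi>0$. Suppose that $|\Delta_{kj}-\|t_k-t_j\||\le\delta\le1$ for all $k,j$. Then, after a rigid motion, $\hat z=\mathrm{RSEmb}(\Delta;c)$ satisfies $\max_k\|\hat z_k-t_k\|\le C_\chi\delta$.*

Both are of a familiar kind. See Baum et al. (2024) for DUASE, and Arias-Castro and Vishwanath (2023) for stress based on squared distances. We prove the versions that we need.

**Theorem 1.** *Under Assumptions 1–3, for every $c\ge1$,*
$$|\tilde y_r-\hat y_r|=O_P\Big(\sqrt{\tfrac{\log n}{nM}}\Big).$$

This bound does not improve with $N$. Our main result limits what any predictor can gain from the auxiliary series.

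**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) If $c\ge2$, then $\mathcal R\ge a\psi$.*

*(ii) If $1\le c\le d$, then $\mathcal R\ge a\nu$.*

The exponent has a simple interpretation. A point within $\sqrt\delta$ of the middle of a segment is collinear with its ends up to an error of order $\delta$ in the triangle inequality. A witness for the segment therefore acts as a witness, to accuracy $\delta$, for about $N\delta^{(c-1)/2}$ series. It stands out among $n$ nodes once $N\delta^{(c-1)/2}\cdot\delta^2$ exceeds $\nu^2L$.

Part (ii) uses a model in which one node witnesses every distance. This cannot happen when $c>d$.

**Proposition 3.** *Let $c>d$ and let Assumption 3 hold. Almost surely, for every $\mathcal W\subseteq[N]$ and every $f:\mathcal W\to\mathbb R^d$, at most $d|\mathcal W|$ unordered pairs of distinct indices satisfy $\|f(k)-f(j)\|=\|t_k-t_j\|$. In particular, (1) forces $N\le2dn+1$.*

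This is a close relative of the link between flattenability and independence in rigidity theory (Sitharam and Willoughby, 2015, Theorem 8). It shows that for $c>d$ some bound on $N$ is needed for the model to exist. It also gives each corridor many witnesses, over which Algorithm 2 averages.

**Theorem 3.** *Let Assumptions 1–3 hold with $c\ge2$. There are constants $b,\omega,C>0$ such that, in every model, Algorithm 2 is within $C\Psi$ of $\hat y_r$ with probability at least $1-\varepsilon$. Consequently,*
$$\mathcal R\asymp\Psi .$$

The role of the auxiliary series can now be read off.

**Corollary 1.** *Let Assumptions 1–3 hold with $c\ge2$.*

*(i) If $c\ge5$, or more generally if $N\le(nM)^{(c-1)/4}n^{-\gamma}$, then $\mathcal R\asymp\sqrt{\log n/(nM)}$. This is also the rate with no auxiliary series, and PredTSGResp attains it.*

*(ii) We have $\mathcal R=o\big(\sqrt{\log n/(nM)}\big)$ if and only if $N\ge(nM)^{(c-1)/4}n^{-o(1)}$.*

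For example, take $M\asymp N\asymp n^{2/3}$, the growth used in the simulations of Acharyya et al. (2025).

| Dimensions | Order of $\mathcal R$ |
|---|---|
| $c=2$, $d=1$ | $n^{-14/15}(\log n)^{2/5}$ |
| $c=2$, $d\ge2$ | $n^{-5/6}$ |
| $c\ge3$ | $n^{-5/6}(\log n)^{1/2}$ |

## 5 Discussion

Under a two-to-infinity isometry, unlabeled series improve the worst-case rate by populating thin corridors. Within Assumption 2 this is possible only for $c\le4$. When $d<c\le4$ and $N$ exceeds $N_*$ by a power of $n$, the prediction can be polynomially more accurate than $\nu$, the noise level of one embedded row.

Several questions are not settled here. For $c=1$, our bounds place $\mathcal R$ between the orders $\nu$ and $\nu\sqrt{\log n}$. We do not treat sparse graphs or $N$ closer to $n$. We also do not determine the exact error of PredTSGResp outside the range of Corollary 1(i).

Algorithm 2 is meant to show that the lower bound is sharp. Its tuning constants depend on $\varepsilon$ and on the law of the pre-images, and we report no experiments. Our proof of rates below $\nu$ uses the exactness of (1), through Proposition 3.

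## Appendix A: Background justifications and proofs

### A.1 Background justifications

Besides elementary concentration inequalities, we use three published results.

- **(B1)** A $p\times q$ matrix with independent centred entries bounded by 1 has norm at most $C(\sqrt p+\sqrt q+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5).
- **(B2)** If $\sigma_d(B)-\sigma_{d+1}(B)\ge g>0$ and $\|F\|\le g/4$, the projectors on the leading $d$ right singular vectors of $B$ and $B+F$ differ in norm by at most $C\|F\|/g$ (Wedin, 1972).
- **(B3)** For $Z,X\in\mathbb R^{N\times c}$, some orthogonal $O$ satisfies $\|Z-XO\|_F\le2\|ZZ^T-XX^T\|_F/\sigma_c(X)$ (Tu et al., 2016, Lemma 5.4).

We also use that matrix powers are Lipschitz on compact sets of positive definite $d\times d$ matrices.

Put $\theta=(n\min\{N,M\})^{-1/2}$, so that $\theta^2\le1/n\le\theta$. For $c\ge2$, put $\ell=\max\{1,\log(eN_*/N)\}$. Substitution gives $Nh^{c-1}/m_0=\ell^{(c+3)/4}e^{1-\ell}$ in both regimes. Thus
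$$e^{-\ell}m_0\le Nh^{c-1}\le Ce^{-\ell/2}m_0,\qquad m_0\ell\ge L,\tag{2}$$
with $m_0\ell=L$ when $N\le N_*$.

Next, $\ell\le CL$ and $\psi\ge\min\{\nu,(nMN)^{-2/(c+3)}\}$. Since $M,N\le n$, it follows that
$$\nu^{8/5}\le\psi\le C\nu\sqrt L,\qquad \theta/\sqrt n\le\psi,\qquad 1/n\le\Psi\ \text{ if }d\ge2.\tag{3}$$
For the last inequality, either $c\le d$ and $\Psi\ge\nu$, or $c\ge3$ and $\psi\ge\min\{\nu,(nMN)^{-1/3}\}$.

**Lemma 1.** *Suppose that $\mathcal P$ has rank $d$, that $\sigma_d(\mathcal P)\ge a\sqrt{pq}$, and that $M,N\le n$. Let $\hat U\hat S\hat V^T$ be the rank $d$ truncation of $\bar A=\mathcal A/\sqrt{pq}$. The largest row norm of $\hat V$ is $O_P(\nu)$, and some orthogonal $O$ satisfies*
$$\hat V=VO+O_P(\theta),\qquad V^T\hat V=O+O_P(1/n),\qquad \hat S^2=O^TS^2O+O_P(1/n).$$

*Proof.* Condition on $\mathcal P$. Write $\mathcal A=\mathcal P+E-D$, where $E$ is centred and $D$ holds the entries of $\mathcal P$ with $i=j$. The row sums of $D$ are at most $M$ and its column sums are at most $N$, so $\|D\|\le\sqrt{NM}$.

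By (B1), $F=(E-D)/\sqrt{pq}$ has norm $O_P(\theta)$. Each entry of $U^TEV$ has variance at most 1, so $U^TFV=O_P(1/n)$.

By (B2), the principal angles between $V$ and $\hat V$ are $O_P(\theta)$, and their cosines are $1-O_P(\theta^2)$. Taking $O$ to be the polar factor of $V^T\hat V$ gives the first two estimates. The third follows by comparing
$$V^T\bar A^T\bar AV=(US+FV)^T(US+FV)=S^2+O_P(1/n)$$
with $V^T\bar A^T\bar AV=V^T\hat V\hat S^2\hat V^TV+O(\|F\|^2)$. Finally, $\hat V=\bar A^T\hat U\hat S^{-1}$, and the columns of $\bar A$ have norm at most $\nu$. ∎

**Lemma 2.** *For each $\varepsilon'>0$ there are $a,C>0$ such that the following holds with probability at least $1-\varepsilon'$. If $\Phi$ is an invertible affine map and $\max_{k\in[r]}\|\Phi(z_k)-t_k\|\le\delta\le a$, then the least squares prediction based on $(z_k)$ is within $C\delta$ of $\hat y_r$.*

*Proof.* The prediction is unchanged by $\Phi$. It is a smooth function of the regressors and responses wherever the labeled regressors affinely span $\mathbb R^c$. The vector $(t_1,\dots,t_r,y_1,\dots,y_s)$ has a fixed law, and it lies in a compact subset of that open set with probability at least $1-\varepsilon'$. ∎

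For $\delta_0>0$, let $\tau$ add $\delta_0$ to the first coordinate $z_1$ of a point when $\lfloor z_1/\delta_0\rfloor$ is even, and subtract $\delta_0$ otherwise. This is an involution preserving Lebesgue measure. Write $t'$ for $t$ with $t_r$ replaced by $\tau(t_r)$. The next lemma is Le Cam's two-point argument for our random design.

**Lemma 3.** *Let $\delta_0\to0$. Suppose that in some model, with probability tending to one, the conditional laws of $\mathcal A$ given $t$ and given $t'$ are within $1/4$ in total variation. Then $\mathcal R\ge a\delta_0$.*

*Proof.* Translation is continuous in $L^1$, so the laws of $(t,y)$ and $(t',y)$ are within $o(1)$ in total variation. Their oracle predictions differ by $\delta_0|\hat\beta_1|$, where $\hat\beta$ is the oracle slope.

No prediction is at distance less than $\delta_0|\hat\beta_1|/2$ from both. On the stated event, the two conditional probabilities of an error at least this large therefore sum to at least $3/4$. Averaging gives
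$$\mathbb P\big(|\check y-\hat y_r|\ge\delta_0|\hat\beta_1|/2\big)\ge3/8-o(1).$$
The law of $\hat\beta_1$ is fixed and has no atom at zero. Choose $a$ with $\mathbb P(|\hat\beta_1|\le2a)\le1/10$. The error then exceeds $a\delta_0$ with probability greater than $1/4$. ∎

### A.2 Proofs of Propositions 1 and 2 and Theorem 1

*Proof of Proposition 1.* Decompose a row of $\mathcal A=\mathcal P+E-D$ in the formula $\hat x_{k,i}=\nu\hat S^{-1/2}\hat V^T\mathcal A_{(k,i),*}$. By Lemma 1, uniformly over rows, $\mathcal P$ contributes $O^Tx_{k,i}+O_P(1/n)$ and $D$ contributes $O_P(M\nu^2)=O_P(1/n)$.

For a row $e$ of $E$ we use a leave-one-out argument, as in Abbe et al. (2020). Let $\hat V_-$ be computed after setting that row of $\mathcal A$ to zero. This changes $\bar A^T\bar A$ by at most $1/p$ in norm. By (B2), the projector changes by $O_P(1/p)$, uniformly over rows. Since $\nu\|e\|\le1$,
$$\nu\|\hat V^Te\|\le\nu\|\hat V_-^Te\|+O_P(1/p).$$
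Given $\mathcal P$, the matrix $\hat V_-$ is independent of $e$. Hoeffding's inequality and a union bound over the $p\le n^2$ rows give $\max\|\hat V_-^Te\|=O_P(\sqrt L)$. Finally, $1/n\le\nu$. ∎

*Proof of Proposition 2.* Centre $\hat z$. As a function of $z_k$ alone, half the stress is $\sum_{j\ne k}\|z_k-\hat z_j\|^2$ plus a $6N$-Lipschitz function. The first term has gradient $2N\hat z_k$ at the minimizer, so $\|\hat z_k\|\le3$.

Compare the stress of $\hat z$ with that of $t$. This shows that their distance matrices differ by at most $2N\delta$ in Frobenius norm. Squaring the entries and double centring shows that their centred Gram matrices differ by at most $8N\delta$. By (B3), after a rigid motion,
$$N^{-1}\sum_j\|\hat z_j-t_j\|^2\le C_\chi\delta^2.\tag{4}$$

Fix $k$. Replacing $\hat z_k$ by $t_k$ cannot lower the stress, so (4) gives
$$\sum_{j\ne k}(\|\hat z_k-\hat z_j\|-\Delta_{kj})^2\le\sum_{j\ne k}(\|t_k-\hat z_j\|-\Delta_{kj})^2\le C_\chi N\delta^2 .$$
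By (4) again, which also covers $j=k$, the root mean square over $j$ of $\|\hat z_k-t_j\|-\|t_k-t_j\|$ is at most $C_\chi\delta$. All distances are bounded, so the same is true of
$$\|\hat z_k-t_j\|^2-\|t_k-t_j\|^2=\|\hat z_k\|^2-\|t_k\|^2-2(\hat z_k-t_k)^Tt_j .$$
The standard deviation over $j$ of the right side is at least $2\sqrt\chi\,\|\hat z_k-t_k\|$. ∎

*Proof of Theorem 1.* By Proposition 1 and (1), $\hat\Delta_{kj}/\lambda=\|t_k-t_j\|+O_P(\nu\sqrt L)$ uniformly. The least eigenvalue of the empirical covariance of $t$ is almost surely positive for each $N\ge r$, and it has a positive limit as $N\to\infty$. It is therefore bounded away from zero in probability, uniformly in $N$. Raw stress embedding commutes with scaling, so Proposition 2 and Lemma 2 apply. ∎

### A.3 Proof of Theorem 2

Divide the nodes into $d$ groups whose sizes $n_1,\dots,n_d$ differ by at most one. Call $f:[N]\to\mathbb R$ *$t$-Lipschitz* if $|f(k)-f(j)|\le\|t_k-t_j\|$ for all $k,j$. It *witnesses* a pair if equality holds for that pair.

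**Lemma 4.** *For each node $i$ of group 1, let $f_i:[N]\to[0,2]$ be $t$-Lipschitz, and suppose that every pair is witnessed by some $f_i$. In series $k$, give edges from such a node $i$ to group 1 the probability $1/2+f_i(k)/8$. Use probability $1/2$ within each other group, and zero between groups. Then Assumption 1 holds.*

*Proof.* After permutation, $\mathcal P$ is block diagonal with $d$ blocks of rank one. Each block has singular value at least $n\sqrt{NM}/(4d)$. Let $S_1\le1$ be the singular value of the first block of $\mathcal P/\sqrt{pq}$.

For $i$ in group 1, the vector $x_{k,i}$ is a fixed unit vector times $(n_1/(nS_1))^{1/2}(1/2+f_i(k)/8)$. The other rows do not depend on $k$. Thus (1) holds with $\lambda\ge1/(8\sqrt{2d})\ge\kappa$. ∎

In particular, models exist: use the Fréchet functions $j\mapsto\|t_j-t_k\|$ for $k\in[N]$.

**Lemma 5.** *There is $\eta=\eta(\gamma)\in(0,1)$ with the following property. For large $n$, there are probability measures $\mu_+$ on $\{0\}\cup[\eta,1]$ and $\mu_-$ on $[\eta,1]$, with $\mu_+(\{0\})\ge n^{-\gamma/2}$, such that*
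$$\mathrm{TV}\Big(\int Q_u\,d\mu_+(u),\int Q_u\,d\mu_-(u)\Big)\le n^{-2}.$$
*Here $(Q_u)_{u\in[0,1]}$ is any family of products of Bernoulli laws with means $\pi_e+ub_e\in[1/4,3/4]$ and $\sum_eb_e^2\le e^{-8}L$.*

*Proof.* Let $J=\lceil L\rceil$. Let $u_0,\dots,u_J$ be the extremal points of the Chebyshev polynomial $\mathsf T_J$ transplanted to $[\eta,1]$. Lagrange interpolation gives $P(0)=\sum_j\phi_jP(u_j)$ for all polynomials $P$ of degree at most $J$. The signs of the $\phi_j$ alternate, so
$$\sum_j|\phi_j|=\mathsf T_J\Big(\frac{1+\eta}{1-\eta}\Big)\le\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^J\le n^{\gamma/2}$$
for a sufficiently small $\eta$.

Put $Z=\sum_j\phi_j^+=1+\sum_j\phi_j^-$. Let $\mu_-$ have mass $\phi_j^+/Z$ at $u_j$. Let $\mu_+$ have mass $1/Z$ at zero and mass $\phi_j^-/Z$ at $u_j$. Their first $J$ moments agree.

Now expand
$$\frac{dQ_u}{dQ_0}=\prod_e\Big(1+ub_e\frac{A_e-\pi_e}{\pi_e(1-\pi_e)}\Big)=\sum_{j\ge0}u^jH_j .$$
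The $H_j$ are orthogonal in $L^2(Q_0)$, and $\mathbb EH_j^2\le B^j/j!$, where
$$B=\sum_e\frac{b_e^2}{\pi_e(1-\pi_e)}\le e^{-6}J.$$
The higher moments of $\mu_\pm$ differ by at most 1. The squared $L^2(Q_0)$ distance between the mixture densities is therefore at most
$$\sum_{j>J}B^j/j!\le\sum_{j>J}e^{-5j}\le n^{-5}.$$
Apply the Cauchy–Schwarz inequality. ∎

The next lemma turns a witness into a function that is compatible with two configurations. It changes only values near a line.

**Lemma 6.** *Let $t,t'$ be configurations in the unit ball that differ only at $r$, with $\|t_r-t_r'\|\le\eta\delta$. Suppose that $\rho_j:=\|t_j-t_r\|\ge\delta$ for all $j\ne r$. There are $t$-Lipschitz functions $w_k,\bar w_k:[N]\to[0,2]$, for $k\ne r$, such that:*

*(a) every pair is witnessed for $t$ by some $w_k$;*

*(b) $(1-u)w_k+u\bar w_k$ is both $t$-Lipschitz and $t'$-Lipschitz for $u\in[\eta,1]$;*

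*(c) $|\bar w_k(j)-w_k(j)|\le\delta$, and the difference is zero unless $t_j$ is within $4\sqrt\delta$ of the line through $t_r$ and $t_k$.*

*Proof.* Set $w_k(j)=\min\{\|t_j-t_k\|,2\rho_k\}$. This function witnesses $(k,j)$ whenever $\rho_j\le\rho_k$, which proves (a).

Let $\bar w_k(j)$ be the median of
$$\rho_k-(\rho_j-\delta)_+,\qquad w_k(j),\qquad \rho_k+(\rho_j-\delta)_+ .$$
A median of $t$-Lipschitz functions is $t$-Lipschitz. The value $\bar w_k(j)$ lies between $w_k(j)$ and $\rho_k$, and $\bar w_k(r)=w_k(r)=\rho_k$.

Let $f$ be the combination in (b). It is $t$-Lipschitz, and for $j\ne r$,
$$|f(j)-f(r)|\le\rho_j-u\delta\le\|t_j-t_r'\|.$$
Distances not involving $r$ are the same in $t$ and $t'$. This proves (b).

The first claim of (c) follows from $|w_k(j)-\rho_k|\le\rho_j$. Suppose that $\bar w_k(j)\ne w_k(j)$, and put $D=\|t_j-t_k\|$. Then
$$\rho_j-\delta<|w_k(j)-\rho_k|\le\min\{\rho_k,|D-\rho_k|\}.$$
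In particular, $\rho_j\le2\rho_k$. By Heron's formula, the distance $H$ from $t_j$ to the line satisfies
$$4\rho_k^2H^2=\big(\rho_j^2-(D-\rho_k)^2\big)\big((D+\rho_k)^2-\rho_j^2\big).$$
The first factor is at most $2\rho_j\delta\le4\delta$. The second is at most $4\rho_k^2+4\rho_k\rho_j\le12\rho_k^2$. Hence $H^2\le12\delta$. ∎

*Proof of Theorem 2(i).* Let $\delta=a_0\psi$, with $a_0\le1$ chosen below, and define $t'$ using $\delta_0=\eta\delta$.

**Regular configurations.** Call a configuration in the unit ball *regular* if $\rho_j\ge\delta$ for all $j\ne r$, and each line through $t_r$ and another point has at most $Km_0+2$ points within distance $4h$.

The first condition fails with probability at most $CN\delta^c\le CNL/n\to0$. For the second, condition on $t_r$ and $t_k$. The number of other points near their line is binomial, with mean at most $Ce^{-\ell/2}m_0$ by (2). For a large constant $K$, independent of $a_0$, it exceeds $Km_0$ with probability at most
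$$(eCe^{-\ell/2}/K)^{Km_0}\le e^{-K\ell m_0/2}\le n^{-2}.$$
So $t$ is regular with probability tending to one. The same holds for $t'$, whose law is within $o(1)$ of that of $t$.

**The model.** If either configuration is irregular, use the Fréchet functions. Otherwise apply Lemma 6 to both $(t,t')$ and $(t',t)$. This gives $2(N-1)$ pairs $(w_k,\bar w_k)$, half of them belonging to each configuration.

Distribute the nodes of group 1 evenly among these pairs, by a rule depending only on the unordered set $\{t,t'\}$. Each pair receives at least $\lfloor n^\gamma/(4d)\rfloor$ nodes.

A node $i$ assigned to $(w_k,\bar w_k)$ receives $f_i=(1-u_i)w_k+u_i\bar w_k$. The $u_i$ are independent. Their law is $\mu_+$ if the pair belongs to the true configuration, and $\mu_-$ otherwise. By Lemma 6, every $f_i$ is Lipschitz for the true configuration.

Condition on the event that each pair belonging to the true configuration has a node with $u_i=0$. Its complement has probability at most $N\exp(-an^{\gamma/2})=o(1)$. Lemmas 6(a) and 4 now yield a matrix that satisfies Assumption 1 exactly.

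**Indistinguishability.** Before this conditioning, the outgoing edges of different nodes are independent. A node has at most $\nu^{-2}$ possible outgoing edges in each series. By Lemma 6(c), and since $m_0\ge1/C$ by (3), its coefficients in Lemma 5 satisfy
$$\sum_eb_e^2\le\frac{(Km_0+2)\delta^2}{64\nu^2}\le Ca_0^2L.$$
Choose $a_0$ so that this is at most $e^{-8}L$. Lemma 5 bounds the total variation distance for each node by $n^{-2}$. Summing over nodes and allowing for the conditioning, the laws of $\mathcal A$ given $t$ and $t'$ differ by $o(1)$. Lemma 3 gives $\mathcal R\ge a\psi$. ∎

*Proof of Theorem 2(ii).* Regard $\mathbb R^c$ as a subspace of $\mathbb R^d$. Let each row of $\mathcal P$ be constant on each group of destination nodes, with values $\pi_{k,i}\in[0,1]^d$. Put
$$W=\mathrm{diag}\big(\sqrt{n_g/n}\big)_{g\in[d]},\qquad G=p^{-1}\sum_{k,i}W\pi_{k,i}\pi_{k,i}^TW.\tag{5}$$
The eigenvalues of $G$ are those of $S^2$. Up to a common orthogonal map, $x_{k,i}=G^{-1/4}W\pi_{k,i}$.

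For $i\ne1$, use probability $1/2$ towards the node's own group and zero elsewhere. For node 1, set
$$\pi_{k,1}=\tfrac12\mathbf 1+\lambda W^{-1}G^{1/4}t_k,\qquad\lambda=1/(8\sqrt d).$$
Then (5) is a fixed point equation for $G$. On the set $I/(5d^2)\preceq G\preceq I$, the entries of $\pi_{k,1}$ lie in $[1/4,3/4]$. On this set the right side of (5) is $I/(4d^2)+O(1/n)$, with Lipschitz constant $O(1/n)$. It therefore has a unique fixed point there, and Assumption 1 holds with node 1 witnessing every pair.

Moving $t_r$ by $\delta_0$ moves the fixed point by $O(\delta_0/p)$. Thus $\pi_{r,1}$ changes by $O(\delta_0)$, and each other $\pi_{k,1}$ changes by $O(\delta_0/p)$. The Kullback–Leibler divergence between the two laws of $\mathcal A$ is at most $C\nu^{-2}\delta_0^2(1+N/p^2)$. Take $\delta_0$ to be a small multiple of $\nu$, and apply Pinsker's inequality and Lemma 3. ∎

### A.4 Proofs of Proposition 3, Theorem 3 and Corollary 1

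*Proof of Proposition 3.* We use the classical argument that secant varieties grow strictly until they fill their span. Fix a graph on $\mathcal W$ with more than $d|\mathcal W|$ edges. Let $\Gamma_j$ send a configuration in $\mathbb R^j$ to its vector of squared edge lengths.

The coordinates of $\Gamma_d$ outnumber its variables, so they are algebraically dependent. Choose a nonzero polynomial $F$ of least degree with $F\circ\Gamma_d\equiv0$.

Suppose that $F\circ\Gamma_c\equiv0$. Since $c\ge d+1$, we have $F(\Gamma_d(z)+u\Gamma_1(w))=0$ for all $z,w$ and all $u\ge0$. Differentiating at $u=0$ gives $\nabla F(\Gamma_d(z))^T\Gamma_1(w)=0$. The polynomials $(w_k-w_j)^2$ are linearly independent, so $\nabla F\circ\Gamma_d\equiv0$. Minimality of the degree forces $F$ to be constant, a contradiction.

Thus $F(\Gamma_c(t))\ne0$ almost surely, and no configuration in $\mathbb R^d$ has these edge lengths. There are finitely many graphs, which proves the first claim. Applying it to each map $k\mapsto x_{k,i}/\lambda$ gives $\binom N2\le ndN$. ∎

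**Lemma 7.** *Let $c\ge2$. There are $b,\omega>0$ with the following property. If $bm_0\ge1$, then $N\ge n^{1/8}$, and $(t_k)_{k\in\mathcal K}$ has a $(\lceil bm_0\rceil,h,\omega)$-frame with probability at least $1-\varepsilon/2$.*

*Proof.* We shall take $b\le1/(400r)$. If $N\le N_*$, then $\ell=L/m_0\le bL$, so $N=N_*e^{1-\ell}\ge n^{1/8}$. This bound is immediate if $N\ge N_*$.

Fix $c+1$ affinely independent points of norm at most $1/2$, and consider the balls of radius $\omega$ around them. For small $\omega$, any choice of one point from each ball spans a simplex of volume at least $\omega$. Also, with probability at least $1-\varepsilon/4$, the points $t_1,\dots,t_r$ have norm at most $1-5\omega$ and are at distance at least $\omega$ from one another and from the balls. Condition on such values.

Call the first $I=\lceil n^{1/20}\rceil$ auxiliary points of $\mathcal K$ *candidates*. With probability tending to one, each ball contains at least $aI$ of them. Join each of $t_1,\dots,t_r$ to each candidate by a line.

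Two given lines make an angle less than $\sqrt h$ with probability $O(\sqrt h)$. Indeed, if the candidates differ, one of them must fall in a double cone of that angle. If they coincide, the candidate must fall within $O(\sqrt h)$ of a line through two of $t_1,\dots,t_r$. By (3), $I^2\sqrt h\to0$. So, with probability tending to one, all angles are at least $\sqrt h$. Condition on such candidates.

For each line whose candidate lies in one of the balls, take four cylinders of radius $h$ around the line. They cover the distances $[\omega,2\omega]$ and $[3\omega,4\omega]$ beyond each of its two defining points, and they lie in the unit ball. From each cylinder, remove all points within $h$ of another line. This removes a fraction $O(I\sqrt h)=o(1)$ of its volume and leaves disjoint *cells*.

At least $N/3$ points of $\mathcal K$ remain unused. Up to an event of probability $o(1)$, they contain a Poisson sample of mean size $N/4$. Its cell counts are independent Poisson variables. By (2), their means are at least $a_1e^{-\ell}m_0$, where $a_1$ does not depend on $b$.

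Take $b=\min\{a_1/12,1/(400r)\}$ and $m=\lceil bm_0\rceil\le2bm_0$. The means are then at least $6me^{-\ell}$. Each cell contains at least $m$ points with probability at least $n^{-4b}$:

- If $N\ge N_*$, the mean is at least $2m$ and $m\ge bL\to\infty$. The probability therefore tends to one.
- If $N\le N_*$, compare with a Poisson variable of mean $me^{-\ell}$. The probability is at least $e^{-m}(me^{-\ell})^m/m!\ge e^{-2m\ell}\ge n^{-4b}$.

Each candidate in the balls thus has at least $m$ points in all its $4r$ cells with probability at least $n^{-16rb}\ge n^{-1/25}$, independently of the other candidates. Since $In^{-1/25}\to\infty$, every ball contains such a candidate with probability tending to one. These candidates and their cells give the frame. ∎

Let $\mathcal F$ be generated by $t$, $\mathcal P$, $\mathcal K_0$, the colours, the networks in $\mathcal K_0$ and the entries of colour 1.

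**Lemma 8.** *Let $c\ge2$ and $N\ge n^{1/8}$. The output of Algorithm 1 satisfies, uniformly in $k,i,\iota$,*
$$\hat x^{(\iota)}_{k,i}=Tx_{k,i}+\xi^{(\iota)}_{k,i}+O_P(\Psi),\qquad \|\xi^{(\iota)}_{k,i}\|=O_P(\nu\sqrt L).$$
*Here $T$ is an orthogonal matrix times a scalar $1+o_P(1)$. Both $T$ and the remainders are $\mathcal F$-measurable. Given $\mathcal F$, the vectors $\xi^{(\iota)}_{k,i}$ with $\iota\in\{2,3\}$ are independent, centred and sub-Gaussian with a common parameter $O_P(\nu)$.*

*Proof.* By Chebyshev's inequality for sampling without replacement,
$$G_0:=(nN_0)^{-1}\sum_{k\in\mathcal K_0,\,i}\zeta_{k,i}\zeta_{k,i}^T=S^2+o_P(1).$$
So, with probability tending to one, the corresponding submatrix of $\mathcal P$ has the same row space as $\mathcal P$ and satisfies the hypothesis of Lemma 1. For some orthogonal $O$, we obtain
$$H:=\hat V^TV=O^T+O_P(1/n),\qquad W:=V-\hat VH=O_P(\theta),\qquad \hat S^2=O^TG_0O+O_P(1/n).$$
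Moreover, $\hat V^TW=0$ and the rows of $\hat V$ are uniformly $O_P(\nu)$.

For a whole colour class $\mathcal C$, second moments over the colouring give
$$\hat V_{\mathcal C}^T\hat V_{\mathcal C}=I/3+O_P(\nu),\qquad \hat V_{\mathcal C}^TW_{\mathcal C}=O_P(\nu\theta).$$
Any $M$ rows of $\hat V$ form a matrix of norm $O_P(n^{-1/2})$. Deleting the columns with $j=i$ therefore changes these two expressions by $O_P(1/n)$ and $O_P(\theta/\sqrt n)$, uniformly in $i$.

Since $\nu\mathcal P_{(k,i),*}=(\hat VH+W)\zeta_{k,i}$, the conditional mean of $\hat\zeta^{(\iota)}_{k,i}$ is $H\zeta_{k,i}+O_P(\theta/\sqrt n)$. The deviations from these means involve disjoint sets of edges. By Hoeffding's inequality, they are sub-Gaussian with parameter $O_P(\nu)$.

In $\hat G$, these deviations contribute a linear term $O_P(\nu/\sqrt p)$ and a quadratic term $O_P(\nu^2)$. Hence
$$\hat G=O^TS^2O+O_P(1/n),\qquad T_0:=\hat G^{-1/4}HS^{1/2}=O^T+O_P(1/n).$$
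Let $\xi^{(\iota)}_{k,i}$ be $\hat G^{-1/4}$ times the corresponding deviation. As $\hat G$ is $\mathcal F$-measurable, these vectors have the stated properties.

If $d=1$, take $T=T_0$, which leaves a remainder $O_P(\theta/\sqrt n)$. If $d\ge2$, take $T=O^T$, which leaves $O_P(1/n)$. In each case (3) bounds the remainder by $O_P(\Psi)$. ∎

*Proof of Theorem 3.* Take $b,\omega$ from Lemma 7. If $bm_0<1$, then $\psi>\nu\sqrt{bL}$ and Theorem 1 gives the result. Assume from now on that $bm_0\ge1$.

We work on the event of Lemma 7. We choose constants so that the finitely many other probabilistic bounds below fail with total probability at most $\varepsilon/2$. Put $\Lambda=\lambda\|T\|$. It is bounded below by $\kappa/2$. It is bounded above because $\|x_{k,i}\|\le\kappa^{-1/2}$ and the pre-images have diameter at least $\omega$.

**The frame.** By Lemma 8, the dissimilarities in Step 2 equal $\Lambda\|t_k-t_j\|+O(\nu\sqrt L)$. By (3), $\nu\sqrt L=o(h)$. The diameter of $(t_k)_{k\in\mathcal K}$ tends to 2 in probability. Proposition 2 therefore shows that the rescaled points are, after a rigid motion, uniformly $\lambda't_k+o(h)$ with $\lambda'\to1$.

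It follows that the frame of Lemma 7 qualifies in Step 3. Conversely, the frame chosen in Step 3 is an $(m,4h,\omega/4)$-frame for $t$. It is $\mathcal F$-measurable.

**Witnesses in a corridor.** Define the deficiency
$$e_i(k,j)=\Lambda\|t_k-t_j\|-\|Tx_{k,i}-Tx_{j,i}\|\ge0 .$$
Fix a pair $(k,j)$ of the frame, and take $k_g\in\mathcal I_g$ for $g=1,\dots,4$. The distance between points in different sets of the corridor exceeds its projection on the axis by $O(h^2/\omega)=O(\psi)$. Thus
$$\|t_{k_1}-t_{k_2}\|+\|t_{k_2}-t_{k_3}\|+\|t_{k_3}-t_{k_4}\|\le\|t_{k_1}-t_{k_4}\|+C\psi .$$
The same holds for the indices $k_2,k,j,k_3$. The triangle inequality for the vectors $Tx_{\cdot,i}$, together with (1), now gives
$$e_i(k_2,k_3)\le e_i(k_1,k_4)+C\psi,\qquad e_i(k,j)\le e_i(k_2,k_3)+C\psi.\tag{6}$$

Each of the $m^2$ pairs in $\mathcal I_1\times\mathcal I_4$ has a node of zero deficiency. If $c>d$, Proposition 3 shows that one node serves at most $2dm$ of these pairs. In either case, there are at least $m'$ such nodes. By (6), each of them has deficiency at most $C\psi$ on all of $\mathcal I_2\times\mathcal I_3$.

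**Selection.** Expand the score of node $i$ using Lemma 8. The term linear in the noise is an average of $m$ conditionally independent sub-Gaussian variables. Uniformly in $i$, it is $O(\nu\sqrt{L/m})=O(\psi)$. The quadratic term is $O(\nu^2L)=o(\psi)$. The score is therefore
$$\frac1m\sum_{(k_2,k_3)}\big(\Lambda\|t_{k_2}-t_{k_3}\|-e_i(k_2,k_3)\big)^2+O(\Psi),$$
where the sum is over the matched pairs.

These distances are bounded above and away from zero. The amount by which a summand falls short of $\Lambda^2\|t_{k_2}-t_{k_3}\|^2$ is thus comparable to $e_i(k_2,k_3)$. Compare with the $m'$ nodes found above. Every selected node must have average deficiency $O(\Psi)$ on the matched pairs, and by (6) it has $e_i(k,j)=O(\Psi)$.

**Prediction.** Given $\mathcal F$, the third copy is independent of the selection. Expanding in the same way gives
$$\check D_{kj}=\Lambda^2\|t_k-t_j\|^2+O(\Psi)+O_P(\nu/\sqrt{m'}).$$
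If $c\le d$, then $\nu/\sqrt{m'}=\nu\le\Psi$. If $c>d$, then $\nu/\sqrt{m'}\le C\nu/\sqrt{m_0}\le C\psi$.

There are only $r(c+1)$ pairs, so for all $k\in[r]$ and $v\in[c]$,
$$(\check z_k)_v=\Lambda^2\big(\|t_{j_v}\|^2-\|t_{j_0}\|^2-2(t_{j_v}-t_{j_0})^Tt_k\big)+O(\Psi).$$
The landmarks lie in the unit ball and span a simplex of volume at least $\omega/4$. Hence this affine function of $t_k$ has a bounded inverse, and Lemma 2 gives the upper bound. Theorem 2 gives the matching lower bound. ∎

*Proof of Corollary 1.* If $c\ge5$, then $(nM)^{(c-1)/4}\ge n$, so Assumption 2 implies the condition in (i). That condition gives $\gamma L\le\ell\le CL$, and hence $\Psi\asymp\nu\sqrt L$. The case $N=r$ also has $\ell\asymp L$. Part (i) follows from Theorems 1 and 3.

For (ii), $\Psi=o(\nu\sqrt L)$ holds exactly when $\ell=o(L)$, which is the stated condition on $N$. ∎
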